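# On the Kantorovich constant of a k-step iterative method for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semilocal convergence of the $k$-step method with frozen derivative of Amat, Bermúdez, Hernández-Verón and Martínez. The operator acts between Banach spaces and has a Lipschitz derivative on a suitable ball around the starting point. The theorem of these authors requires a Kantorovich parameter $h<1/7$. We prove convergence, with order at least $k$ and a priori error bounds, for $h\le 0.43$ if $k\ge2$ and for $h\le0.495$ if $k\ge6$. We also show that the best bound $h_k$ valid in all Banach spaces is smaller than $1/2$ for every $k\ge 2$, and that $1/2-h_k=k^{-2\log^*k+O(1)}$, where $\log^*$ is the iterated logarithm. The counterexamples are systems in $\mathbb R^m$ with the $\ell_1$ norm. We end with an application to a conservative problem.

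**Keywords:** Nonlinear equations, frozen derivative, semilocal convergence, Kantorovich condition, recurrence relations.

**Mathematics Subject Classification:** 47J25, 65H10, 65J15.

## 1 Introduction

A semilocal convergence theorem guarantees, from information at a starting point and a bound on the nonlinearity, that an iterative method will solve an equation $F(x)=0$. Let $X,Y$ be Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. The classical hypotheses at $x_0\in D$ are that, for some $\eta,L>0$,

$(C_1)$ $\ \Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0F(x_0)\|\le\eta$,

$(C_2)$ $\ \|\Gamma_0(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in D$.

Newton's method converges if $h=L\eta\le1/2$ and $D$ contains a suitable ball [10]. For $h>1/2$ there may be no solution.

In this paper we ask how large $h$ may be for the method

$$
\begin{cases}
x_n^{(1)}=x_n+\Gamma_nF(x_n),\\
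x_n^{(j+1)}=x_n^{(j)}-\Gamma_nF(x_n^{(j)}),\quad 1\le j\le k-1,\\
x_{n+1}=x_n^{(k)},\quad n\ge0,
\end{cases}\tag{1}
$$

where $\Gamma_n=F'(x_n)^{-1}$ and $k\ge2$. Amat, Bermúdez, Hernández-Verón and Martínez [3] studied its order, efficiency and dynamics, and gave a semilocal convergence theorem. The case $k=2$ is the method of Kou, Li and Wang [11], whose semilocal convergence is treated in [2] and, under centered hypotheses, in [4]. Later work includes the local analysis [1] and semilocal results for related frozen schemes [5, 9].

If the first step of (1) is taken with a minus sign, we get the usual frozen Newton method, for which $h\le1/2$ is known to suffice [6, 12]. We shall see that this is false for (1).

Let $h_k$ be the supremum of the numbers $H$ with the following property: in all Banach spaces, method (1) is well defined and converges to a solution whenever $(C_1)$–$(C_2)$ hold with $L\eta\le H$ and $B(x_0,1/L)\subset D$. Put $U_0=1$ and $U_{n+1}=e^{U_n}$, and let $\ell=\log^*k$ be the least integer with $U_\ell\ge k$. We prove that, for every $k\ge2$,

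$$
\frac1{50}\,k^{-2\ell-6}\ \le\ \frac12-h_k\ \le\ \frac34\left(\frac2{k+2}\right)^{2\max\{1,\ell-3\}}.\tag{2}
$$

We also obtain $h_2\ge0.43$, $h_3\ge0.47$, $h_4\ge0.485$, $h_5\ge0.49$, and $h_k\ge0.495$ for $k\ge6$. To our knowledge these bounds are new. We do not determine the exact value of $h_k$ for a fixed $k$, nor the best constant in Hilbert spaces.

Section 2 examines the condition of [3] and explains our approach. Section 3 contains the recurrence relations, the convergence theorems, the counterexamples and an application.

## 2 Motivation

Theorem 8 of [3] is stated in $\mathbb R^m$. It assumes $(C_1)$, that $\|\Gamma_0\|\le\beta$ and that $F'$ has Lipschitz constant $K$, so $(C_2)$ holds with $L=\beta K$. It asserts the convergence of (1) if there is $R>0$ such that $Rh<1$, $B(x_0,R\eta)\subset D$, $M_0^{k-1}(2+a_0/2)<1$ and

$$
R=\frac{(M_0+\dots+M_0^{k-1})(2+a_0/2)+1+a_0/2}{1-M_0^{k-1}(2+a_0/2)},
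$$

where $a_0=h/(1-Rh)$ and $M_0=a_0(R+1+a_0/4)$.

**Proposition 1** *For every $k\ge2$, these conditions imply $h<1/7$ and $R>1+4h$.*

**Proof:** We have $R>1+2M_0>1+2a_0(R+1)>1+4h$. Therefore

$$
\frac1h=R+\frac1{a_0}>R+\frac{2(R+1)}{R-1}=3+(R-1)+\frac4{R-1}\ge7.\qquad\square
$$

The difficulty lies in the first step of (1), which moves against the Newton direction. It introduces a Taylor remainder that need not be related to the values of $F$ on the way to the solution.

We therefore do not estimate the residuals of (1). Instead, we run an auxiliary frozen Newton method with $k-1$ steps and bound the distance between the two processes. Near $h=1/2$, this distance, suitably scaled, is at worst exponentiated in each iteration. An example shows that such growth does occur. Thus about $\log^*k$ iterations are available for reaching the region of fast convergence, which explains the form of (2).

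## 3 Semilocal convergence

Assume $(C_1)$–$(C_2)$ with $h<1/2$, and put $\theta=\sqrt{1-2h}$. Method (1) is invariant under the replacement of $F$ by $v\mapsto L\Gamma_0F(x_0+v/L)$. In the lemmas and proofs we therefore suppose

$$
Y=X,\qquad x_0=0,\qquad F'(0)=I,\qquad L=1,\qquad \|F(0)\|\le h.
$$

**Lemma 2** *If $x\in D$ and $\|x\|<1$, then $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/(1-\|x\|)$. For all $x,u,v\in D$,*

$$
\begin{aligned}
\|F(u)-F(v)-F'(x)(u-v)\|&\le\tfrac12\|u-v\|\,(\|u-x\|+\|v-x\|)\\
&\le\|u-v\|\,(\|v-x\|+\tfrac12\|u-v\|).
\end{aligned}\tag{3}
$$

**Proof:** The first claim is Banach's lemma. For the second, apply $(C_2)$ in $\int_0^1[F'(v+s(u-v))-F'(x)](u-v)\,ds$. $\square$

### 3.1 Recurrence relations

Given $\theta\le\sigma\le1$ and $0\le\delta<\sigma$, define

$$
\tau_0=0,\quad \Delta_0=\frac{\sigma^2-\theta^2}{2\sigma},\quad \tau_{j+1}=\tau_j+\Delta_j,\quad \Delta_{j+1}=\frac{\Delta_j(\tau_j+\Delta_j/2)}{\sigma},\tag{4}
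$$

and

$$
\begin{gathered}
\nu=\frac{\delta\Delta_0+\delta^2/2}{\sigma-\delta},\qquad a=\delta+\Delta_0+\nu,\qquad w_1=\nu+\frac{a^2}{2(\sigma-\delta)},\\
w_{j+1}=\frac{w_j(\tau_j+\delta+w_j/2)+\delta\Delta_j}{\sigma-\delta},\quad j\ge1.
\end{gathered}\tag{5}
$$

Finally, set

$$
\sigma'=\sigma-\tau_{k-1},\qquad\delta'=w_{k-1},\qquad q=\max\{\delta+a,\ \tau_1+w_1,\dots,\tau_{k-1}+w_{k-1}\}.
$$

We call the pair $(\sigma,\delta)$ *admissible* if $q<\sigma$. Our scalar sequences are

$$
(\sigma_0,\delta_0)=(1,0),\qquad(\sigma_{n+1},\delta_{n+1})=(\sigma_n',\delta_n'),\tag{6}
$$

and $q_n$ denotes the value of $q$ for $(\sigma_n,\delta_n)$. The numbers $\sigma_n$ do not depend on the $\delta_n$, and Lemma 3 below shows that they are defined for all $n$.

The following *monotonicity property* is immediate from (4) and (5). The quotients $\tau_j/\sigma$, $\Delta_j/\sigma$, $a/\sigma$ and $w_j/\sigma$ depend only on $\Delta_0/\sigma\le1/2$ and on $\delta/\sigma$, and they are nondecreasing in both variables.

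We write $b(\sigma)=(\sigma-\theta)/(\sigma+\theta)$, $m_0=1$ and $m_{j+1}=m_j-m_j^2/2$.

**Lemma 3** *The following statements hold.*

(i) $2\sigma\Delta_j=(\sigma-\tau_j)^2-\theta^2$ *and* $\sigma-\tau_j\ge\theta$ *for* $j\ge0$.

(ii) $b(\sigma_n)\le\exp\big(-2\theta(\tfrac{k+2}2)^n\big)$. *In particular,* $\sigma_n\to\theta$.

(iii) $\sigma'\ge m_{k-1}\sigma$, *and* $\dfrac3{2(j+2)}\le m_j\le\dfrac2{j+3}$ *for* $j\ge1$.

**Proof:** Put $\mu_j=\sigma-\tau_j$. If $2\sigma\Delta_j=\mu_j^2-\theta^2$, then $\mu_{j+1}^2-\theta^2=2\tau_j\Delta_j+\Delta_j^2=2\sigma\Delta_{j+1}$. This proves the identity in (i), which gives

$$
\mu_{j+1}\mp\theta=(\mu_j\mp\theta)\,\frac{2\sigma-\mu_j\mp\theta}{2\sigma}.
$$

By induction, $\theta\le\mu_j\le\sigma$.

The same formula shows that

$$
b(\mu_{j+1})=b(\mu_j)\,\frac{2\sigma-\mu_j-\theta}{2\sigma-\mu_j+\theta}.
$$

The last factor equals $b(\sigma)$ for $j=0$, and it is always at most $1-\theta/\sigma\le b(\sigma)^{1/2}$. Hence $b(\sigma')\le b(\sigma)^{(k+2)/2}$. Since $b(1)\le e^{-2\theta}$, we obtain (ii).

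For the extreme values $\sigma=1$ and $\Delta_0=1/2$, the recurrence (4) gives $\tau_j=1-m_j$ and $\Delta_j=m_j^2/2$. Monotonicity then yields $\sigma'\ge m_{k-1}\sigma$. Finally, $m_1=1/2$ and $1/m_{j+1}-1/m_j=1/(2-m_j)\in[1/2,2/3]$ for $j\ge1$, which completes (iii). $\square$

For the pair $(1,0)$ we have $a=h$ and $w_j=\Delta_j$. This pair is therefore admissible, with

$$
q_0=\tau_k\le1-\theta,\qquad \sigma_1\le 1-h,\qquad\delta_1=(\sigma_1^2-\theta^2)/2.\tag{7}
$$

We say that $y\in D$ is *$\sigma$-regular* if $\|y\|\le1-\sigma$ and $\|F(y)\|\le(\sigma^2-\theta^2)/2$. The origin is $1$-regular. The next lemma is the classical estimate for the frozen Newton method [6, 12], written with invariant sets in the manner of Ferreira and Svaiter [8].

**Lemma 4** *Let $\overline{B(0,1-\theta)}\subset D$ and let $y$ be $\sigma$-regular. Put $y^{(0)}=y$ and $y^{(j+1)}=y^{(j)}-F'(y)^{-1}F(y^{(j)})$. Then, for all $j\ge 0$, the point $y^{(j)}$ is $(\sigma-\tau_j)$-regular, $\|y^{(j)}-y\|\le\tau_j$ and $\|y^{(j+1)}-y^{(j)}\|\le\Delta_j$.*

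**Proof:** Suppose that the first two claims hold for $j$. By Lemma 3(i), $\|F(y^{(j)})\|\le\sigma\Delta_j$, so the next step has length at most $\Delta_j$. Hence $\|y^{(j+1)}-y\|\le\tau_{j+1}$ and $\|y^{(j+1)}\|\le1-\sigma+\tau_{j+1}\le1-\theta$. By (3),

$$
\|F(y^{(j+1)})\|\le\Delta_j(\tau_j+\Delta_j/2)=\sigma\Delta_{j+1}.\qquad\square
$$

We now compare one iteration of (1) with these auxiliary points.

**Lemma 5** *In the situation of Lemma 4, suppose that $(\sigma,\delta)$ is admissible, $\overline{B(0,1-\sigma+q)}\subset D$ and $\|x-y\|\le\delta$. Then the steps $x^{(1)},\dots,x^{(k)}$ of (1) from $x$ are well defined and lie in this ball, and*

$$
\|x^{(j+1)}-y^{(j)}\|\le w_j,\qquad1\le j\le k-1.
$$

**Proof:** Let $A=F'(x)$ and $E=F'(x)-F'(y)$. Then $\|A^{-1}\|\le1/(\sigma-\delta)$ and $\|E\|\le\delta$. The Newton point $v=x-A^{-1}F(x)$ satisfies

$$
A(v-y^{(1)})=[F(y)-F(x)-A(y-x)]+E(y-y^{(1)}).
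$$

Thus $\|v-y^{(1)}\|\le\nu$ and $\|x^{(1)}-x\|=\|v-x\|\le a$. It follows that $\|x^{(1)}\|\le1-\sigma+\delta+a$, so $x^{(1)}$ lies in the ball. Next,

$$
A(x^{(2)}-v)=-[F(x^{(1)})-F(x)-A(x^{(1)}-x)]
$$

has norm at most $a^2/2$. Hence $\|x^{(2)}-y^{(1)}\|\le w_1$.

Suppose that $\|x^{(j+1)}-y^{(j)}\|\le w_j$. Then $\|x^{(j+1)}\|\le1-\sigma+\tau_j+w_j$, so this point lies in the ball. If $j\le k-2$, we have

$$
A(x^{(j+2)}-y^{(j+1)})=-[F(x^{(j+1)})-F(y^{(j)})-A(x^{(j+1)}-y^{(j)})]+E(y^{(j)}-y^{(j+1)}).
$$

Since $\|y^{(j)}-x\|\le\tau_j+\delta$, inequality (3) bounds the right-hand side by $w_j(\tau_j+\delta+w_j/2)+\delta\Delta_j$. This gives the claim for $j+1$. $\square$

The next lemma limits the growth of the relative distance $\delta/\sigma$.

**Lemma 6** *Let $k\ge4$ and $\rho=\delta/\sigma$. If $24k\rho\le\ln k$, then $(\sigma,\delta)$ is admissible and $k\,\delta'/\sigma'\le e^{12k\rho}$.*

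**Proof:** By monotonicity it suffices to treat the values $\sigma=1$, $\delta=\rho$, $\tau_j=1-m_j$ and $\Delta_j=m_j^2/2$. Note that $\rho<1/60$.

For $1\le j\le k-1$ put $u=j+1$ and $\lambda_j=e^{12u\rho}$. Since $(\ln u)/u\ge(\ln k)/k$ on $[2,k]$, we have $\lambda_j\le\sqrt u$. Using $\lambda_j-1\le\lambda_j\ln\lambda_j$ and Lemma 3(iii), we get

$$
(\lambda_j-1)\Delta_j\le24\rho\,\frac{u^{3/2}}{(u+2)^2}\le6\rho,\tag{8}
$$

because the fraction is largest at $u=6$, where it is less than $1/4$.

We claim that $w_j\le\lambda_j\Delta_j$. We have $\nu\le\rho$ and $a\le1/2+2\rho$. As $\Delta_1=1/8$,

$$
\frac{w_1}{\Delta_1}\le8\rho+\frac{(1+4\rho)^2}{1-\rho}\le e^{18\rho}\le\lambda_1.
$$

If the claim holds for some $j\le k-2$, then (8), $\lambda_j\ge1$ and $\tau_j\ge1/2$ give

$$
w_{j+1}\le\lambda_j\Delta_j\,\frac{\tau_j+\Delta_j/2+5\rho}{1-\rho}\le\lambda_j\Delta_{j+1}\frac{1+10\rho}{1-\rho}\le\lambda_{j+1}\Delta_{j+1}.
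$$

This proves the claim.

It follows that $w_j\le m_j\sqrt{j+1}/(j+3)<1-\tau_j$. Also $\rho+a<1$, so the pair is admissible. Finally,

$$
\frac{w_{k-1}}{m_{k-1}}\le\frac{\lambda_{k-1}m_{k-1}}2\le\frac{e^{12k\rho}}k.\qquad\square
$$

### 3.2 Main result

We first give a criterion that is checked by a finite scalar computation.

**Theorem 7** *Let $k\ge2$ and suppose that $(C_1)$–$(C_2)$ hold with $h=L\eta<1/2$. Suppose that, for some $N$, the pairs $(\sigma_n,\delta_n)$ with $n<N$ are admissible and*

$$
\sigma_N+\delta_N\le\tfrac43\theta.\tag{9}
$$

*Put $\varepsilon=\sigma_N+\delta_N-\theta$ and*

$$
r=\max\Big\{1-\theta+\tfrac94\varepsilon,\ \max_{n<N}(1-\sigma_n+q_n)\Big\},
$$

*so that $r<1$. If $\overline{B(x_0,r/L)}\subset D$, then method (1) is well defined, all its steps lie in this ball, and $x_n$ converges to a solution $x^*\in\overline{B(x_0,(1-\theta)/L)}$ of $F(x)=0$. This solution is unique in $D\cap B(x_0,(1+\theta)/L)$. Moreover,*

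$$
L\|x_n-x^*\|\le
\begin{cases}
\sigma_n+\delta_n-\theta,&n\le N,\\[2pt]
\dfrac\theta2\Big(\dfrac{2\varepsilon}\theta\Big)^{k^{n-N}},&n\ge N,
\end{cases}
$$

*where $2\varepsilon/\theta\le2/3$, and*

$$
\|x_{n+1}-x^*\|\le(2L/\theta)^{k-1}\|x_n-x^*\|^k,\qquad n\ge N.
$$

**Proof:** Define $y_0=0$ and $y_{n+1}=y_n^{(k-1)}$. By Lemma 4, $y_n$ is $\sigma_n$-regular and $\|y_{n+1}-y_n\|\le\sigma_n-\sigma_{n+1}$. Since $\sigma_n\to\theta$, the sequence $y_n$ converges to a zero $x^*$ of $F$, and $\|y_n-x^*\|\le\sigma_n-\theta$.

If $x'\in D$ is a zero with $\|x'\|<1+\theta$, then (3) with $x=0$ gives

$$
\|x'-x^*\|\le\tfrac12(\|x'\|+\|x^*\|)\,\|x'-x^*\|.
$$

As $\|x'\|+\|x^*\|<2$, we get $x'=x^*$.

By Lemma 5 and induction, the first $N$ iterations of (1) are well defined and stay in $\overline{B(0,r)}$, and $\|x_n-y_n\|\le\delta_n$ for $n\le N$. This proves the first error bound.

Now let $n\ge N$ and suppose that $e_n=\|x_n-x^*\|\le\varepsilon\le\theta/3$. The point $x^*$ is $\theta$-regular. For the pair $(\theta,e_n)$, all $\tau_j$ and $\Delta_j$ vanish, and $\theta-e_n\ge2\theta/3$. Thus

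$$
\nu\le\frac{3e_n^2}{4\theta},\qquad a\le\frac54e_n,\qquad w_1\le\frac34\Big(1+\frac{25}{16}\Big)\frac{e_n^2}\theta\le\frac{2e_n^2}\theta\le\frac23e_n.
$$

Whenever $w_j\le2e_n/3$, formula (5) gives $w_{j+1}\le(2e_n/\theta)w_j$. Hence $w_j\le(2e_n/\theta)^je_n$ and $q\le9e_n/4<\theta$.

Lemma 5 therefore applies with $y=x^*$. The next iteration stays in $\overline{B(0,r)}$, and $e_{n+1}\le(2/\theta)^{k-1}e_n^k\le e_n$. The remaining claims follow by induction. $\square$

**Corollary 8** *The hypotheses of [3, Theorem 8] imply those of Theorem 7 with $N=1$.*

**Proof:** By Proposition 1, $h<1/7$. Hence $\theta>0.84$, and $t=1-\theta$ satisfies $t=h+t^2/2$ and $t=2h/(1+\theta)\le1.09h$. By (7), $\delta_1\le\sigma_1-\theta\le t^2/2$. Thus $\varepsilon\le t^2<\theta/3$ and

$$
r\le h+\tfrac{11}4t^2<h(1+4h)<Rh.\qquad\square
$$

We now derive explicit conditions on $h$.

**Theorem 9** *Let $k\ge2$, and let $H$ and $N$ be given by either of the following rules.*

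(a) *$(H,N)=(0.43,4),\ (0.47,3),\ (0.485,2),\ (0.49,2)$ for $k=2,3,4,5$ respectively, and $(H,N)=(0.495,2)$ for $k\ge6$.*

(b) *$N=\max\{1,\log^*k-3\}$ and $H=\dfrac12-\dfrac34\Big(\dfrac2{k+2}\Big)^{2N}$.*

*If $(C_1)$–$(C_2)$ hold with $L\eta\le H$ and $B(x_0,\eta/H)\subset D$, then all the conclusions of Theorem 7 hold with $h$ replaced by $H$ and $L$ replaced by $H/\eta$. In particular, $h_k\ge H$.*

**Proof:** Increasing $L$ to $H/\eta$, we may assume $h=H$. Since $r<1$, only admissibility and (9) need to be checked.

(a) Table 1 lists the values of (6) for $2\le k\le6$. In each case $q_n<0.85\,\sigma_n$ for $n<N$, and (9) holds.

| $k$ | $h$ | $(\sigma_n,\delta_n)$, $n=1,\dots,N$ | $4\theta/3$ |
|---|---|---|---|
| 2 | 0.43 | (0.5700, 0.0925), (0.4078, 0.1315), (0.3756, 0.1266), (0.3742, 0.0850) | 0.4989 |
| 3 | 0.47 | (0.4196, 0.0580), (0.2585, 0.0683), (0.2450, 0.0230) | 0.3266 |
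| 4 | 0.485 | (0.3334, 0.0406), (0.1806, 0.0413) | 0.2309 |
| 5 | 0.49 | (0.2815, 0.0296), (0.1449, 0.0206) | 0.1886 |
| 6 | 0.495 | (0.2385, 0.0234), (0.1034, 0.0191) | 0.1333 |

Table 1: The sequence (6), rounded to four decimals.

Now let $k>6$ and $h=0.495$, so that $\theta=0.1$. The number $\sigma_1$ is nonincreasing in $k$. By (4) and (7), so are $\delta_1/\sigma_1$ and the quotient $\Delta_0/\sigma_1$ of the pair $(\sigma_1,\delta_1)$. By monotonicity, it suffices to bound the quantities generated by the pair $(\sigma_1,\delta_1)$ of the case $k=6$, with (4) and (5) continued beyond $j=5$.

For that pair, $w_5<0.02$, and we have $\tau_j<0.139$ and $\Delta_j<0.003$ for $j\ge5$. If $j\ge5$ and $w_j\le0.02$, then

$$
w_{j+1}\le\frac{0.02\,(0.139+0.024+0.01)+0.024\cdot0.003}{0.215}<0.02.
$$

Hence, for every $k>6$, the pair $(\sigma_1,\delta_1)$ is admissible and $\delta_2\le0.02$. Lemma 3(ii) gives $b(\sigma_2)\le e^{-3.2}$, so $\sigma_2<0.11$ and (9) holds.

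(b) Here $\theta=\sqrt{3/2}\,(2/(k+2))^N$. By Lemma 3(ii), $b(\sigma_N)\le e^{-\sqrt6}$, and so $\sigma_N\le1.19\,\theta$.

If $N=1$, then $\theta\le\sqrt6/4$, and (7) gives $\delta_1\le0.21\,\theta^2\le0.13\,\theta$. Thus (9) holds.

If $N\ge2$, then $N=\ell-3$ with $\ell=\log^*k\ge5$, and $\ln k>U_{\ell-2}$. Put $\kappa_n=24k\delta_n/\sigma_n$. We have $\kappa_0=0\le U_2$. Suppose that $n<N$ and $\kappa_n\le U_{n+2}$. Then $\kappa_n\le U_{\ell-2}<\ln k$. By Lemma 6, the pair $(\sigma_n,\delta_n)$ is admissible and

$$
\kappa_{n+1}\le24e^{U_{n+2}/2}\le U_{n+3},
$$

since $U_{n+2}\ge e^e>2\ln24$.

Thus all pairs with $n<N$ are admissible. The last application of Lemma 6 also gives $\delta_N/\sigma_N\le k^{-1/2}<0.1$. Therefore $\sigma_N+\delta_N\le1.1\cdot1.19\,\theta<4\theta/3$. $\square$

### 3.3 Optimality

We next construct systems in which growth of the type allowed by Lemma 6 takes place. Each step of the auxiliary method receives its own coordinate. This device is related to the description of Newton iterates by classes of derivation trees, due to Esparza, Kiefer and Luttenberger [7]. Further coordinates receive the error of each backward step and amplify it.

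Fix $k\ge2$ and $0<h<1/2$. Write $\tau_{n,j}$ and $\Delta_{n,j}$ for the numbers (4) with $\sigma=\sigma_n$. Put $d_0=0$ and, as long as $d_n<\sigma_n$,

$$
d_{n+1}=\frac1{\sigma_n-d_n}\left[\frac{\Delta_{n,0}^2}2+\frac{(d_n+\Delta_{n,0})\,d_n\Delta_{n,0}}{\sigma_n-d_n}\right]\prod_{j=1}^{k-2}\frac{\tau_{n,j}+d_n}{\sigma_n-d_n}.\tag{10}
$$

**Lemma 10** *Suppose that $d_n<\sigma_n$ for $n<N$ and that $d_N\ge\sigma_N$. Let $X=\mathbb R^{Nk+1}$ with the $\ell_1$ norm. Then there is $F:X\to X$ with $F'(0)=I$, $\|F(0)\|=h$ and $\|F'(x)-F'(y)\|\le\|x-y\|$ on $X$, such that method (1), started at $0$, reaches a point $x_N$ at which $F(x_N)\ne0$ and $F'(x_N)$ is singular.*

**Proof:** *The system.* The variables are $\xi_{n,j}$ for $0\le n<N$ and $1\le j\le k-1$, in lexicographic order, followed by $z_1,\dots,z_{N+1}$. Put $z_0=0$, $\iota=(-1)^k$, $s_\pm=\max\{\pm s,0\}$ and

$$
P_{n,j}=\sum_{l\le j}\xi_{n,l},\qquad S_n=\sum_{i<n}P_{i,k-1},\qquad c=\frac1{1-\sigma_N+d_N}\le1.
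$$

Define

$$
Q_{n,1}=\tfrac12(\xi_{n,1})_+^2,\qquad Q_{n,j}=\xi_{n,j}\big(P_{n,j-1}+\tfrac12\xi_{n,j}\big)\quad(2\le j\le k-1),
$$

together with $Q_{0,0}=h$ and $Q_{n,0}=Q_{n-1,k-1}$ for $n\ge1$. The components of $F$ are, for $0\le n<N$ and $1\le j\le k-1$,

$$
\begin{aligned}
F_{n,j}&=(1-S_n)\,\xi_{n,j}-Q_{n,j-1},\\
G_{n+1}&=(1-S_n+P_{n,k-1}-z_n)\,z_{n+1}+\iota\big(z_n\xi_{n,1}-\tfrac12(\xi_{n,1})_-^2\big),\\
G_{N+1}&=\big(1-c(S_N+z_N)\big)z_{N+1}.
\end{aligned}
$$

Clearly $F$ is of class $C^1$, $F'(0)=I$ and $\|F(0)\|=h$.

*The Lipschitz constant.* Each product of two distinct variables occurs at most once in the whole system, with a coefficient of modulus at most $1$. The remaining nonlinear terms, each occurring at most once up to sign, are $\frac12\xi_{n,j}^2$ for $j\ge2$, $\frac12(\xi_{n,1})_+^2$ and $\frac12(\xi_{n,1})_-^2$. Since $|s_+-t_+|+|s_--t_-|=|s-t|$, every column of $F'(x)-F'(y)$ has $\ell_1$ norm at most $\|x-y\|$. This is the required bound.

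*The iterates.* We claim that, for $n\le N$, the only nonzero coordinates of $x_n$ are

$$
\xi_{i,j}=\Delta_{i,j-1}\quad(i<n),\qquad z_n=d_n.\tag{11}
$$

This holds for $n=0$. Assume it for some $n<N$, and drop the index $n$ from $\sigma_n,d_n,\tau_{n,j},\Delta_{n,j}$. At $x_n$ we have $S_i=1-\sigma_i$ for $i\le n$. The matrix $F'(x_n)$ is lower triangular with diagonal entries at least $\sigma-d>0$, so it is invertible.

Let $V$ be the affine subspace through $x_n$ on which only $u=(\xi_{n,1},\dots,\xi_{n,k-1})$, $z=z_n$ and $\zeta=z_{n+1}$ vary. For $n=0$ we keep $z=0$ and omit $G_n$ below. By (4), $Q_{i,j}=\sigma_i\Delta_{i,j}$ whenever $j\ge1$ and $\xi_{i,l}=\Delta_{i,l-1}$ for all $l\le j$. By Lemma 3(i), $\sigma_i\Delta_{i,k-1}=\sigma_{i+1}\Delta_{i+1,0}$. Hence the only components that can be nonzero on $V$ are

$$
\begin{gathered}
F_{n,1}=\sigma(u_1-\Delta_0),\qquad F_{n,j}=\sigma u_j-Q_{n,j-1}\ \ (j\ge2),\qquad G_n=\alpha z,\\
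G_{n+1}=\Big(\sigma+\sum_ju_j-z\Big)\zeta+\iota\big(zu_1-\tfrac12(u_1)_-^2\big),
\end{gathered}
$$

where $\alpha=2\sigma_{n-1}-\sigma_n>0$, and, if $n+1<N$, the component $F_{n+1,1}=-Q_{n,k-1}$.

In these coordinates $x_n=(0,d,0)$. On directions in $V$, the derivative $F'(x_n)$ acts by

$$
(\dot u,\dot z,\dot\zeta)\longmapsto\big(\sigma\dot u,\ \alpha\dot z,\ (\sigma-d)\dot\zeta+\iota d\,\dot u_1\big),\tag{12}
$$

with all other components zero. Thus a step taken from a point of $V$ with $Q_{n,k-1}=0$ remains in $V$ and can be computed from (12).

Put $\gamma=d\Delta_0/(\sigma-d)$. The first step gives

$$
x_n^{(1)}=\big((-\Delta_0,0,\dots,0),\ 2d,\ \iota\gamma\big).
$$

At this point $Q_{n,j}=0$ for all $j\ge1$, and

$$
G_{n+1}=\iota\big[(\sigma-\Delta_0-2d)\gamma-2d\Delta_0-\tfrac12\Delta_0^2\big].
$$

The second step therefore gives

$$
x_n^{(2)}=\big((\Delta_0,0,\dots,0),\ 0,\ \zeta_1\big),\qquad\zeta_1=\iota\,\frac{\Delta_0^2/2+(d+\Delta_0)\gamma}{\sigma-d}.
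$$

Suppose that $1\le j\le k-2$ and $x_n^{(j+1)}=((\Delta_0,\dots,\Delta_{j-1},0,\dots,0),0,\zeta_j)$. Then $Q_{n,k-1}=0$, and the only nonzero components are $F_{n,j+1}=-\sigma\Delta_j$ and $G_{n+1}=(\sigma+\tau_j)\zeta_j$. The next step sets $u_{j+1}=\Delta_j$ and

$$
\zeta_{j+1}=-\frac{\tau_j+d}{\sigma-d}\,\zeta_j.
$$

Since $\iota(-1)^{k-2}=1$, we obtain $\zeta_{k-1}=d_{n+1}$. This proves (11) for $n+1$.

At $x_N$ we have $c(S_N+z_N)=1$ and $z_{N+1}=0$, so the last row of $F'(x_N)$ vanishes. On the other hand, $G_N(x_N)=(2\sigma_{N-1}-\sigma_N)d_N\ne0$. $\square$

These systems satisfy the Lipschitz hypotheses of [3] with $\beta=K=1$ and $D=\mathbb R^m$, so the failure is not caused by a small domain. For example, $k=2$ and $h=0.49$ give

$$
(\sigma_n,d_n)\approx(0.510,\,0.120),\quad(0.275,\,0.137),\quad(0.174,\,0.211)
$$

for $n=1,2,3$. Hence $0.43\le h_2\le0.49$.

**Theorem 11** *The inequalities (2) hold for every $k\ge2$. In particular, $h_k<1/2$ for every $k\ge2$, and*

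$$
\frac12-h_k=k^{-2\log^*k+O(1)}\qquad(k\to\infty).
$$

**Proof:** The upper bound in (2) is Theorem 9(b).

For the lower bound, take $\theta=\frac15k^{-\ell-3}$ and $h=(1-\theta^2)/2$. By Lemma 10, it suffices to show that $d_n\ge\sigma_n$ for some $n$. Suppose instead that $\rho_n=d_n/\sigma_n<1$ for all $n\le\ell+3$. Lemma 3(iii) gives

$$
\frac{\sigma_{n+1}}{\sigma_n}\ge\frac3{2k+2}\ge\frac1k,\tag{13}
$$

so $\theta\le\sigma_n/5$ for $n\le\ell+3$.

Fix $n\le\ell+2$ and drop this index, writing $\sigma'=\sigma_{n+1}$. The bracket in (10) is at least $\frac12\Delta_0^2(1+\rho)/(1-\rho)$, and $\tau_j+d\ge(1+\rho)\tau_j$. Since $\Delta_1=\Delta_0^2/(2\sigma)$,

$$
d_{n+1}\ge\frac{(1+\rho)^{k-1}}{(1-\rho)^k}\,\Delta_1\prod_{j=1}^{k-2}\frac{\tau_j}\sigma\ \ge\ e^{(2k-1)\rho}\,\Delta_1\prod_{j=1}^{k-2}\frac{\tau_j}\sigma.
$$

From $\Delta_{j+1}\le\Delta_j\tau_{j+1}/\sigma$ and Lemma 3(i), we get

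$$
\Delta_1\prod_{j=1}^{k-2}\frac{\tau_j}\sigma\ge\frac{\Delta_0\Delta_{k-1}}{\tau_{k-1}}=\frac{(\sigma^2-\theta^2)(\sigma'^2-\theta^2)}{4\sigma^2(\sigma-\sigma')}\ge\Big(\frac{24}{25}\Big)^2\frac{\sigma'^2}{4(\sigma-\sigma')}.
$$

By (13), $\sigma'/(\sigma-\sigma')\ge3/(2k-1)$. Therefore the numbers $\chi_n=(2k-1)\rho_n$ satisfy

$$
\chi_0=0,\qquad\chi_{n+1}\ge\tfrac23\,e^{\chi_n}\quad(n\le\ell+2).
$$

It follows that $\chi_1\ge2/3$, $\chi_2>1.29$, $\chi_3>2.4$ and $\chi_4>7>2U_1$. If $4\le n\le\ell+2$ and $\chi_n\ge2U_{n-3}$, then $\chi_{n+1}\ge\frac23U_{n-2}^2\ge2U_{n-2}$. As $\ell\ge1$, we reach $\chi_{\ell+3}\ge2U_\ell\ge2k$, which contradicts $\rho_{\ell+3}<1$.

Hence $h_k\le(1-\theta^2)/2$, and this is the lower bound in (2). The asymptotic formula follows because $4^{\ell}=k^{o(1)}$. $\square$

### 3.4 Application

We consider a conservative problem of the type studied in [3],

$$
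x''(t)+\lambda\cos x(t)=0,\qquad x(0)=x(1)=0,\qquad\lambda>0.
$$

Take an odd number $m$ of interior nodes $t_i=is$, where $s=1/(m+1)$. Central differences lead to

$$
F(\mathbf x)=A\mathbf x+\lambda s^2(\cos x_1,\dots,\cos x_m)^T=0,\qquad A=\operatorname{tridiag}(1,-2,1).
$$

We use the maximum norm, $D=\mathbb R^m$ and $\mathbf x_0=0$, so that $F'(\mathbf x_0)=A$. The matrix $-s^2A^{-1}$ has nonnegative entries and row sums $t_i(1-t_i)/2$, so its norm is $1/8$. Therefore

$$
\beta=\frac1{8s^2},\qquad K=\lambda s^2,\qquad L=\eta=\frac\lambda8,\qquad h=\frac{\lambda^2}{64}.
$$

By Proposition 1, the theorem of [3] requires $\lambda<8/\sqrt7\approx3.02$ in this norm, whatever the number of steps. Theorem 9 guarantees convergence for $\lambda\le5.24$ with any $k\ge2$, and for $\lambda\le5.6$ with any $k\ge5$. These ranges, and the error bounds of Theorem 7, are independent of $m$. For comparison, Kantorovich's condition for Newton's method is $\lambda\le\sqrt{32}\approx5.66$.
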